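# THE SERVED CUSTOMERS DETERMINE THE BM|G|∞ QUEUEING MODEL WITH CATASTROPHES

Claude

*Autonomous unpublished manuscript*

The stationary infinite-server models M|G|∞ and BM|G|∞ with positive service times and Poisson catastrophes of positive rate are considered when only the epochs of service completions are observed. It is proved, without moment conditions, that the law of these epochs determines the arrival rate, the catastrophe rate, the batch size distribution and the service time distribution. If the batch size has a finite third moment, three moment measures determine the catastrophe rate and the service time distribution, while two in general do not. For single arrivals and service time distribution functions on $[0,1]$ of Hölder smoothness $\beta>1$, the minimax $L^2$ rate of estimation from a record of length $T$ is found to be $T^{-\beta/(2\beta+3)}$. The busy and idle periods, in contrast, are always those of a model without catastrophes.

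**Introduction.** In [2], Mirasol proved that the stationary output of the model M|G|∞ is a Poisson process for every service time distribution. The departures therefore say nothing about service, and inference for this model has relied on other data.

Kendall and Lewis [3] studied the output of GI|G|∞ together with the order in which the customers arrived. Milne [4] and Brown [5] recovered the service time distribution from unmatched arrivals and departures. Bingham and Pitts [6] used the queue size and the busy periods. In [7], Goldenshluger estimated a $\beta$-smooth distribution function (DF) at a point from the queue size with error $O(T^{-\beta/(2\beta+2)})$, and proved a matching lower bound for a related Gaussian model. Arrival–departure data, non-stationary input and networks are treated in [8], [9] and [10]. A survey is given in [11].

In [1], Kerobyan considered the models M|G|∞ and BM|G|∞ with catastrophes, which destroy all customers in service, and studied the number of busy servers, the number of served customers and the busy period. Formula (19) of [1] gives the served customers a Poisson law which does not depend on the catastrophes. That formula counts every customer whose service time has elapsed, destroyed or not. If only completed services are counted, the output is no longer Poisson, because common catastrophes correlate the customers. The same effect is known for particles under common resetting, see e.g. [12].

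This raises a question which does not seem to have been asked: *how much of the model can be read from the served customers alone, when arrivals, catastrophes and losses are all hidden?*

In the present paper we show that, in the stationary regime with positive service times and a positive catastrophe rate, the whole model can be read (Theorem 3). For batches with a finite third moment, we show that three is the exact number of moment measures needed to find the service time distribution (Theorems 1 and 2). For single arrivals and smooth service DFs on $[0,1]$, we find the optimal rate of estimation (Theorem 4), with the lower bound proved for the queue itself. Finally, we show that busy periods can never reveal the catastrophes (Theorem 5).

The use of third moments to recover a phase lost by second moments is familiar from linear processes [13]. The argument here is different, and uses the dependence between distant departures. The kernel estimate of a covariance derivative follows [7], and the compactness argument of Lemma 2 is a standard device of inverse problems.

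**2º. Model description.** Batches arrive on the whole time axis according to a Poisson process with parameter $\lambda>0$. Their sizes are independent copies of a random variable (r.v.) $\eta\in\{1,2,\dots\}$ with probability generating function (PGF) $Q$. The case $\eta\equiv1$ is the model M|G|∞. Service times are independent and finite, with DF $B$, where $B(0)=0$. We write $\bar B=1-B$, and $b\le\infty$ for the right end of the support of $B$. Catastrophes form a Poisson process with parameter $\nu>0$. All these elements are independent.

A customer who arrives at $u$ with service time $x$ has *epoch* $u+x$. The customer is *served* if there is no catastrophe in $(u,u+x)$. Let $M$ be the counting measure of the epochs of served customers, with multiplicities. Since each catastrophe empties the model, $M$ is locally finite. It is stationary and ergodic, so one infinite trajectory determines its law.

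Put $a_k=\lambda\,\mathsf E\,\eta(\eta-1)\cdots(\eta-k+1)$ and $a=a_1$. Let $\mu_k$ be the $k$-th factorial moment measure of $M$. Grouping $k$ distinct customers by their batches, we get

$$\mu_k(f)=\sum_{\pi}\prod_{P\in\pi}a_{|P|}\int f(u_1+x_1,\dots,u_k+x_k)\,e^{-\nu|I_1\cup\dots\cup I_k|}\prod_{P\in\pi}du_P\prod_{i=1}^kB(dx_i).\tag{1}$$

Here $\pi$ runs over the partitions of $\{1,\dots,k\}$, $u_i=u_P$ for $i\in P$, and $I_i=(u_i,u_i+x_i)$. The measure $\mu_k$ is locally finite if $\mathsf E\eta^k<\infty$. We shall use the functions

$$G(v)=\int_{(v,\infty)}e^{-\nu x}B(dx),\qquad H(v)=\int_v^\infty G(y)\,dy,$$

$$n(t)=a\int e^{-\nu\min(x,t)}B(dx)=a-a\nu\int_0^te^{-\nu u}\bar B(u)\,du.\tag{2}$$

The intensity of $M$ is $\theta=aG(0)$. The letter $K$ denotes constants which may change from line to line.

**3º. Model Analysis: Moments of the Served Customers.**

**Theorem 1.** Let $k\ge3$. Two models with $\mathsf E\eta^k<\infty$ have the same $\mu_1,\dots,\mu_k$ if and only if they have the same $\nu$, $B$ and $a_1,\dots,a_k$. In particular, $\mu_1,\mu_2,\mu_3$ determine the model M|G|∞ with catastrophes.

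***Proof.*** Sufficiency follows from (1). For necessity, put $X=M(-1,0]$ and fix $I=(\alpha,\alpha']$ with $0<\alpha<\alpha'<\infty$. Define

$$c(dx)=\operatorname{Cov}(X,M(dx))\ \ (x>0),\qquad c(s)=c((s,\infty)),$$

$$c_3(s,I)=\operatorname{Cov}\big(X,\ \#\{\text{pairs of served customers with epochs } t_1>s,\ t_2-t_1\in I\}\big).$$

Covariances of infinite sums are limits of those restricted to $(0,t]$ as $t\to\infty$; the computation below shows that they exist. Both $c$ and $c_3$ are determined by $\mu_1,\mu_2,\mu_3$.

Call a customer *old* if it is in service at time 0, and *new* if it arrives later. Let $\sigma$ be the counting measure of the epochs of old customers. The input after 0 is independent of $(X,\sigma)$, so $c(dx)=e^{-\nu x}\operatorname{Cov}(X,\sigma(dx))$. Thus $c(s)=0$ for $s\ge b$, and (1) gives $c(0)\le(a^2+a_2)H(0)<\infty$.

Since $|I_1\cup I_2|\le x_1+x_2$, formula (1) shows that $c$ is a nonnegative measure. Keep only pairs from different batches in which the old customer has age $y>\alpha$ at time 0. If the other customer leaves at $t\in(-1,0]$ after a service time $x$, the two service intervals overlap by at least $\min(x,(\alpha+t)^+)$. Hence

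$$c(s)\ge a^2\omega_\alpha H(s+\alpha),\qquad \omega_\alpha=\int_{-1}^0\!\int e^{-\nu x}\big(e^{\nu\min(x,(\alpha+t)^+)}-1\big)B(dx)\,dt>0.\tag{3}$$

As $\alpha$ is arbitrary, $c(s)>0$ exactly when $s<b$.

Suppose that an old customer with epoch $x$ is served. Then new customers are served at $y<x$ with mean density $aB(y)$, and at $x+t$ with mean density $n(t)-ae^{-\nu t}\bar B(x+t)$. Pairs of new customers are independent of $X$. Therefore

$$c_3(s,I)=\int_I\!\int_{x>s}\big[n(t)-ae^{-\nu t}\bar B(x+t)\big]c(dx)\,dt+a\int_I\!\int_{x>s+t}B(x-t)\,c(dx)\,dt+R,\tag{4}$$

where $R$ is the covariance of $X$ with the number $Y$ of counted pairs in which both customers are old.

We have $|R|\le\mathsf E(X+\theta)Y$, and we bound this by (1), keeping only the survival factor of the last customer.

- The last customer has some age $y>0$ and a service time above $s+\alpha+y$. This gives the factor $H(s+\alpha)$.
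- The other old customer has a service time above $s$ and an epoch in a window of length $|I|$. This gives a factor at most $\max(1,|I|)\bar B(s)$.
- The customer counted by $X$ gives a factor at most 1.

These bounds hold for every partition. By (3), $|R|\le K\bar B(s)c(s)$, with $K$ independent of $s$.

It now follows from (4) that

$$\frac{c_3(s,I)}{c(s)}=\int_I\Big[n(t)+a\,\frac{c(s+t)}{c(s)}\Big]dt+o(1),\qquad s\uparrow b.\tag{5}$$

Indeed, for $b=\infty$ the error is $O(\bar B(s))$. For $b<\infty$ and $s>b-\alpha$ it is zero, because $R$, $\bar B(x+t)$ and $c(s+t)$ all vanish.

Now take two models with the same $\mu_1,\mu_2,\mu_3$, and mark the second by a tilde. They have the same $c$, $c_3$ and $b$. By Helly's theorem, along some sequence $s\uparrow b$ the ratio $c(s+t)/c(s)$ converges to a nonincreasing function $\gamma(t)\in[0,1]$. By (5),

$$n(t)+a\gamma(t)=\tilde n(t)+\tilde a\gamma(t)\quad\text{for almost all }t>0.$$

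Letting $t\downarrow0$ gives $(a-\tilde a)(1+\gamma(0+))=0$. So $a=\tilde a$ and $n=\tilde n$.

By (2), the right derivative of $n$ is $-a\nu e^{-\nu t}\bar B(t)$. Its value at 0 gives $\nu$, and its other values give $B$. Finally, $a_j$ enters $\mu_j$ only through the one-block term of (1), as the coefficient of a known nonzero measure. This gives $a_2,\dots,a_k$ by induction. ∎

**Theorem 2.** For every $\lambda,\nu>0$ there are service time DFs $B_+\ne B_-$ on $[0,1]$ for which the models M|G|∞ with these $\lambda$ and $\nu$ have the same $\mu_1$ and $\mu_2$.

***Proof.*** Service intervals of lengths $x_1,x_2$ which end at $0$ and $t>0$ overlap by $\min(x_1,(x_2-t)^+)$. By (1), the density of $\mu_2$ at lag $t$ is $\theta^2+C(t)$, where

$$C(t)=\lambda^2\nu e^{-\nu t/2}\int_0^\infty f(u)f(u+t)\,du,\qquad f(u)=e^{\nu u/2}G(u).\tag{6}$$

Also $\theta=\lambda f(0)$.

Choose a smooth $\psi\ne0$ with compact support in $(0,1)$ such that

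$$\psi(1-u)=-\psi(u),\qquad \int e^{\nu u/2}\psi(u)\,du=0,\qquad |\psi'|+\tfrac\nu2|\psi|<\tfrac\nu2.$$

This is possible, since the antisymmetric functions form an infinite-dimensional space. With $\kappa=(2e^{\nu/2}-1)^{-1}$, put

$$B_\pm(dx)=\kappa e^{\nu x/2}\big[\tfrac\nu2(1\pm\psi(x))\mp\psi'(x)\big]1_{(0,1)}(x)\,dx+\kappa e^{\nu/2}\delta_1(dx).$$

These measures are positive, and integration by parts shows that they have mass 1. For them $f_\pm=\kappa(1\pm\psi)1_{[0,1)}$. Thus $f_+(0)=f_-(0)$, and $f_-(u)=f_+(1-u)$ on $(0,1)$. Reflection does not change the integral in (6). ∎

**4º. Model Analysis: Distribution of the Served Customers.** Moments need not exist, and when they exist they need not determine $Q$. The law of $M$ always does.

**Theorem 3.** If $M$ has the same law in two models BM|G|∞ with catastrophes, then the models have the same $\lambda$, $\nu$, $Q$ and $B$.

Call a model *light* if $Q(z)<\infty$ for some $z>1$, and *heavy* otherwise. In a heavy model, a burst of departures after a long silence announces a second burst, which only a catastrophe can prevent. The next lemma makes this precise.

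**Lemma 1.** Let the model be heavy. Let $x_0$ be the least point of the support of $B$, and let $x_0+d$ be another point of the support. For $0<\delta<d/4$ put $J=(d-2\delta,d+2\delta)$. For every $m$ there is an event $\mathcal E$ of positive probability, determined by $M$ on $(-\infty,\delta]$, such that

$$\mathsf P(M(J)\ge m\mid\mathcal E)\ge e^{-\nu(d+2\delta)}-\delta.$$

***Proof.*** Let $V_l=\{M(-l,0]=0\}$, and let $\Gamma_l$ be the event that a catastrophe occurs in $(-l,0)$. A catastrophe in $(-l-1,-l)$, with no arrivals in $(-l-1,0]$, implies $V_l$. Hence $\mathsf P(V_l)\ge(1-e^{-\nu})e^{-\lambda(l+1)}$. Also $\mathsf P(V_l\setminus\Gamma_l)\le\exp(-\nu l-\lambda\int_0^lB)$. Since $\bar B(x)\to0$,

$$\mathsf P(\Gamma_l\mid V_l)\to1,\qquad l\to\infty.\tag{7}$$

Let $\mathsf P_l=\mathsf P(\cdot\mid V_l\cap\Gamma_l)$, and let $-A$ be the last catastrophe before 0. Under $\mathsf P_l$, given $A$, the batches arriving after $-A$ form the original Poisson process with those batches deleted which have an epoch $\le0$. The catastrophes after 0 are independent of them.

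Among the customers arriving in $(-A,\delta]$, let $X'$ have their epochs in $W=(0,\delta]$, and let $Y'$ have their epochs in $J$. Let $p_W(u)$ and $p_J(u)$ be the corresponding probabilities for one customer arriving at $u$. Then

$$\mathsf E_l\big[z^{X'}2^{-Y'}\mid A\big]=\exp\Big\{\lambda\int_{-A}^\delta\big[Q\big(\bar B(-u)+(z-1)p_W-\tfrac12p_J\big)-Q(\bar B(-u))\big]du\Big\}.$$

Let $\kappa>0$ be the smaller of $B(x_0+\delta)$ and the $B$-measure of $(x_0+d-\delta,x_0+d+\delta)$. Take $z=1+\kappa/2$. There are three ranges of $u$.

- For $u>\delta-x_0$ we have $p_W=0$, so the integrand is nonpositive.
- For $|u+x_0|\le\delta$ we have $p_J\ge\kappa$, so it is again nonpositive.
- For $u<-x_0-\delta$ we have $\bar B(-u)\le1-\kappa$, so it is at most $p_W(u)Q'(1-\kappa/2)$.

Since $\int p_W\,du=\delta$, the expectation is bounded uniformly in $l$. Therefore

$$\mathsf P_l(X'\ge j,\ Y'<m)\le K2^mz^{-j}.\tag{8}$$

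Next we bound $\mathsf P_l(X'\ge j)$ from below. Put $l_0=x_0+1$. The first epochs of all batches form a Poisson process with parameter $\lambda$. Consider the following two events:

- the interval $(-l,-l_0]$ contains a catastrophe and no served customer;
- the interval $(-l_0,0]$ contains no catastrophe and no first epoch.

They are independent, since the first depends only on the catastrophes and on the batches with first epochs up to $-l_0$. Together they imply $V_l\cap\Gamma_l\cap\{A>l_0\}$. By stationarity and (7), for large $l$,

$$\mathsf P_l(A>l_0)\ge e^{-(\lambda+\nu)l_0}\,\frac{\mathsf P(V_{l-l_0}\cap\Gamma_{l-l_0})}{\mathsf P(V_l)}\ge\tfrac12e^{-(\lambda+\nu)l_0}.$$

A batch arriving in $(-x_0,\delta/2-x_0)$ is never deleted. Each of its members has its epoch in $W$ with probability at least $p=B(x_0+\delta/2)>0$. So, for all large $l$ and all $j$,

$$\mathsf P_l(X'\ge j)\ge K^{-1}\,\mathsf P(\operatorname{Bin}(\eta,p)\ge j).\tag{9}$$

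The model is heavy, so $\operatorname{Bin}(\eta,p)$ has no exponential moment. Given $\varepsilon>0$, we can thus choose $j$ for which the right side of (8) is at most $\varepsilon$ times the right side of (9). By (7) and (9), we can then choose $l$ so that

$$\mathsf P(V_l\setminus\Gamma_l)\le\varepsilon\,\mathsf P(V_l\cap\Gamma_l)\,\mathsf P_l(X'\ge j).$$

Take $\mathcal E=V_l\cap\{M(W)\ge j\}$. Always $M(W)\le X'$. If there is no catastrophe in $(0,d+2\delta)$, then $M(W)=X'$ and $M(J)\ge Y'$. Hence

$$\mathsf P(M(J)\ge m\mid\mathcal E)\ge e^{-\nu(d+2\delta)}\frac{1-\varepsilon}{1+\varepsilon},$$

and it remains to take $\varepsilon$ small. ∎

***Proof of Theorem 3.*** In a light model, ignoring the catastrophes and using the convexity of $Q$ gives $\mathsf Ez^{M(0,1]}\le e^{\lambda(Q(z)-1)}$ for $z>1$. In a heavy model, a single batch shows that $M(0,1]$ has no exponential moment. So the two models are both light or both heavy.

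*Light models.* Theorem 1 gives $\nu$, $B$ and all $a_k$. These determine the analytic function $\lambda(Q(1+z)-1)=\sum_ka_kz^k/k!$. Since $Q(0)=0$, they determine $\lambda$ and $Q$.

*Heavy models, both with constant service times.* Each batch leaves at one instant, so the multiplicities of the points of $M$ give $Q$. The support of $M$ is the output of a model M|D|∞ with catastrophes, and the light case gives the other parameters.

*Heavy models, with $B_1$ not degenerate.* Take $d$ and $J$ from Lemma 1 for model 1. Choose $m$ so that, in both models, an interval of length $2d$ receives $m$ or more customers with probability at most $\delta$. Take $\mathcal E$ from Lemma 1. Since $\mathcal E$ is defined through $M$, the conditional law of $M$ given $\mathcal E$ is the same in both models.

If $B_2$ were concentrated at $b$, then $M(J)$ would be bounded by the number of arrivals in $J-b$, which is independent of $\mathcal E$. This gives $\mathsf P(M(J)\ge m\mid\mathcal E)\le\delta$, contrary to Lemma 1 for small $\delta$. So $B_2$ is not degenerate either.

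Let $D$ be the event that a catastrophe occurs in $(\delta,d-2\delta)$. It is independent of $\mathcal E$. On $D$, the customers served in $J$ arrived after $\delta$. Hence in both models

$$\mathsf P(D\cap\{M(J)\ge m\}\mid\mathcal E)\le\delta.\tag{10}$$

Lemma 1 for model 1 and (10) for model 2 give

$$e^{-\nu_1(d+2\delta)}-\delta\le e^{-\nu_2(d-3\delta)}+\delta.$$

Letting $\delta\to0$, we get $\nu_2\le\nu_1$. By symmetry, $\nu_1=\nu_2=\nu$.

Lemma 1 and (10) now show that, in both models, the events $D$ and $\{M(J)<m\}$ differ by a set whose conditional probability given $\mathcal E$ tends to 0 with $\delta$. Thus the hidden event $D$ has become observable.

Let $F_i(s;f)=\mathsf E\,e^{-M(f)}$ for model $i$ started empty at time $s$. Let $f\ge0$ be continuous with compact support in $(d,\infty)$. Conditioning on the first catastrophe after $\delta$, we get

$$\mathsf E_i\big[e^{-M(f)}1_D\mid\mathcal E\big]=\int_\delta^{d-2\delta}\nu e^{-\nu(s-\delta)}F_i(s;f)\,ds.$$

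The two left sides differ by $o(1)$ as $\delta\to0$. Pass to the limit and translate time. For $f$ with compact support in $(0,\infty)$, the function $\Delta(s)=e^{-\nu s}[F_1(s;f)-F_2(s;f)]$ then satisfies

$$\int_{t-d}^t\Delta(s)\,ds=0\quad\text{for all }t\le0.$$

It is continuous, so it has period $d$ on $(-\infty,0]$.

On the other hand, emptying the stationary model at $s<0$ changes $M(f)$ only if there is no catastrophe in $(s,0)$ and some customer present at $s$ has residual service time above $|s|$. This has probability $o(e^{\nu s})$ as $s\to-\infty$. The stationary laws coincide, so $\Delta(s)\to0$, and hence $\Delta\equiv0$. Thus the two models have the same output when started empty, and we may write $F$ for both.

Let $\Phi_i(t)=\mathsf E\exp(-M(f1_{(0,t]}))$ for model $i$ started empty at 0 and *without* catastrophes. Conditioning on the first catastrophe gives

$$F(0;f1_{(0,t]})=e^{-\nu t}\Phi_i(t)+\int_0^t\nu e^{-\nu s}\Phi_i(s)F(s;f1_{(s,t]})\,ds.$$

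By Gronwall's inequality, $\Phi_1=\Phi_2$. For large $t$,

$$-\log\Phi_i(t)=\lambda_i\int_0^\infty\Big[1-Q_i\Big(\int e^{-f(u+x)}B_i(dx)\Big)\Big]du.$$

Replace $f$ by $f(\cdot-h)$ and differentiate at $h=0+$. We find that $\lambda_i[1-Q_i(\int e^{-f}dB_i)]$ does not depend on $i$. Letting $f\uparrow\infty$ on $(0,\infty)$ gives $\lambda$. Letting $f$ increase to a constant gives $Q$. Since $Q$ is strictly increasing, we obtain $\int e^{-f}dB$ for all $f$, and so $B$. ∎

**Remark 1.** The condition $\nu>0$ is essential. When $\nu=0$, adding a constant to all service times does not change the law of $M$. If also $\eta\equiv1$, that law does not depend on $B$ at all [2].

**5º. Model Analysis: Estimation of the Service Time Distribution.** Let $\eta\equiv1$, and let $M$ be observed on $[0,T]$. Fix $\beta>1$ and $L>1$, and put $k=\lceil\beta\rceil-1$. Let $\Theta$ be the set of $\vartheta=(\lambda,\nu,B)$ such that:

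- $\lambda,\nu\in[1/L,L]$, $B(0)=0$ and $B(1)=1$;
- on $[0,\infty)$, the derivatives $B',\dots,B^{(k)}$ are bounded by $L$, and $|B^{(k)}(x)-B^{(k)}(y)|\le L|x-y|^{\beta-k}$.

This set is compact when $B$ is given the $C^1$ norm. Below, $\|\cdot\|$ is the norm of $L^2[0,1]$, and constants depend only on $\beta$ and $L$.

**Theorem 4.** There is $L_0(\beta)$ such that, for $L\ge L_0(\beta)$ and all large $T$,

$$K^{-1}T^{-\frac{2\beta}{2\beta+3}}\le\inf_{\hat B}\sup_{\vartheta\in\Theta}\mathsf E_\vartheta\|\hat B-B\|^2\le KT^{-\frac{2\beta}{2\beta+3}}.$$

The upper bound does not use knowledge of $\lambda$ and $\nu$. The lower bound holds even when they are known.

Let $A_t$ be the time since the last catastrophe. Given the catastrophes, $M$ is a Poisson process with intensity $r(A_t)$, where $r=\lambda B$. Put $q=\lambda\bar B$ and $w(x)=\nu e^{-\nu x}q(x)$. Then $n(t)=\lambda-\int_0^tw$, and

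$$\mathsf E[r(A_t)\mid A_0=x]=n(t)-e^{-\nu t}q(x+t).$$

Let $\rho(s,t)$ be the density of $\mu_3$ at $(0,s,s+t)$. The Markov property of $A_t$ gives

$$C(t)=\int_0^\infty(\theta-r(y))w(y+t)\,dy,\qquad C'(t)=-\theta w(t)+\int_0^\infty r'(y)w(y+t)\,dy,\tag{11}$$

$$\rho(s,t)=\theta^3+\theta C(t)+C(s)n(t)+\int_0^\infty(\theta-r(y))\,r(y+s)\,w(y+s+t)\,dy.\tag{12}$$

Let $\varphi_1,\varphi_2,\dots$ be a uniformly bounded orthonormal basis of $L^2([0,1]^2)$, and let $m_j=\iint\varphi_j\rho$. Put $S(\vartheta)=(\theta,C',(m_j))$, with the norm

$$|S|=|\theta|+\|C'\|+\sum_j2^{-j}|m_j|.$$

**Lemma 2.** For all $\vartheta,\tilde\vartheta\in\Theta$,

$$|\lambda-\tilde\lambda|+|\nu-\tilde\nu|+\|w-\tilde w\|\le K\,|S(\vartheta)-S(\tilde\vartheta)|.$$

***Proof.*** By (11) and (12), $S$ is continuous and determines $\mu_1,\mu_2,\mu_3$. So it is injective by Theorem 1.

Suppose that the inequality fails along a sequence of pairs. By compactness and injectivity, we may assume that both members of the pair converge to the same point, again written $(\lambda,\nu,B)$. Let $\Delta$ denote the difference within a pair, divided by the left side of the inequality. Then $|\Delta S|\to0$. Since $C(1)=0$, also $\Delta C\to0$ uniformly.

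Along a subsequence, $\Delta\lambda\to\dot\lambda$, $\Delta\nu\to\dot\nu$, and $\Delta w\to\dot w$ weakly in $L^2$, with $\dot w=0$ beyond 1. As $r=\lambda-we^{\nu x}/\nu$, the weak limit of $\Delta r$ is

$$\dot r(x)=\dot\lambda-\dot w(x)e^{\nu x}/\nu-\dot\nu\,(x-1/\nu)\,q(x).$$

From (11), integrating by parts with $r(0)=\tilde r(0)=0$, we get for each pair

$$\theta\,\Delta w(t)=-\Delta C'(t)-\tilde w(t)\Delta\theta+\int r'(y)\Delta w(y+t)\,dy-\int\Delta r(y)\tilde w'(y+t)\,dy.$$

The functions $r'$ and $\tilde w'$ converge uniformly, so both integrals converge boundedly for every $t$. Also $\theta\ge\lambda e^{-\nu}$. Hence $\Delta w\to\dot w$ strongly, and

$$|\dot\lambda|+|\dot\nu|+\|\dot w\|=1,\qquad\theta\dot w(t)=\int r'(y)\dot w(y+t)\,dy-\int\dot r(y)w'(y+t)\,dy.\tag{13}$$

For $t\ge b$ the last integral vanishes. What remains is a homogeneous Volterra equation on $[b,1]$, so $\dot w=0$ there.

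By (12), $\Delta\rho$ converges boundedly. Its limit is zero almost everywhere on $[0,1]^2$, because every $\Delta m_j\to0$. This limit equals $C(s)(\dot\lambda-\int_0^t\dot w)$ plus integrals which contain $w(y+s+t)$ or $\dot w(y+s+t)$.

For $s<b<s+t$ those integrals vanish, and $C(s)>0$ by (6). Hence $\dot\lambda=\int_0^t\dot w$ for almost all $t\in(0,1)$. So $\dot\lambda=0$ and $\dot w=0$.

Finally, $\Delta C(0)\to0$ gives

$$0=-\int\dot r\,w=\dot\nu\int_0^\infty(x-1/\nu)\,q(x)^2\,\nu e^{-\nu x}dx=\dot\nu\operatorname{Cov}(A_0,q(A_0)^2).$$

The covariance is negative, since $q$ is nonincreasing and not constant. So $\dot\nu=0$, contrary to (13). ∎

***Proof of the upper bound.*** Put $h=T^{-1/(2\beta+3)}$ and $N=\lfloor T\rfloor-2$. Take a bounded function $\chi$, zero outside $[0,1]$, with $\int u\chi(u)\,du=1$ and $\int u^j\chi(u)\,du=0$ for $j=0,2,\dots,k+1$. With sums over the points of $M$, define

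$$\hat\theta=\frac{M(0,N]}{N},\qquad\hat C'(t)=\frac1{Nh^2}\sum_{0<t_1\le N}\ \sum_{t_2>t_1}\chi\Big(\frac{t_2-t_1-t}{h}\Big),$$

$$\hat m_j=\frac1N\sum_{0<t_1\le N}\ \sum_{t_1<t_2<t_3}\varphi_j(t_2-t_1,t_3-t_2),$$

where $\varphi_j=0$ outside $[0,1]^2$.

By (11), $C'$ has Hölder smoothness $\beta$ uniformly on $\Theta$. So $\hat C'(t)$ has bias $O(h^\beta)$. The other estimators are unbiased.

Split each sum according to the unit interval containing $t_1$. Service times are at most 1, so the resulting terms are finitely dependent. Moreover, $M$ is part of a Poisson process with parameter $\lambda$. Hence the number of pairs with $t_1$ in a unit interval and lag in an interval of length $h$ has second moment $O(h)$. It follows that $\hat C'(t)$ has variance $O(1/(Th^3))$, while $\hat\theta$ and $\hat m_j$ have variances $O(1/T)$, uniformly in $j$. Thus $\mathsf E|\hat S-S(\vartheta)|^2\le Kh^{2\beta}$.

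Let $\hat\vartheta$ minimize $|\hat S-S(\cdot)|$ to within $1/T$ over a countable dense subset of $\Theta$. Then $|S(\hat\vartheta)-S(\vartheta)|\le2|\hat S-S(\vartheta)|+1/T$. Lemma 2 and the identity $\bar B=we^{\nu x}/(\lambda\nu)$ complete the proof. ∎

***Proof of the lower bound.*** Fix $\lambda$ and $\nu$, and keep $h=T^{-1/(2\beta+3)}$.

*Step 1: the hypotheses.* Take a DF $B_0$, smooth on $[0,\infty)$, with $B_0(x)=x^2$ on $[0,1/2]$ and $B_0(1)=1$. Choose $L_0$ so that $B_0$ satisfies the smoothness conditions with constant $L_0/2$. Take a smooth $\psi\ne0$ with compact support in $(0,1)$ and $\int\psi=0$. Place $m=\lfloor1/(4h)\rfloor$ disjoint intervals $(x_j,x_j+h)$ in $[1/4,1/2]$, and put

$$B_\omega(x)=B_0(x)+\varepsilon h^\beta\sum_j\omega_j\,\psi\big((x-x_j)/h\big),\qquad\omega\in\{0,1\}^m.$$

For small $\varepsilon$, all these belong to the class.

Suppose that the laws of the observations are at total variation distance at most $1/2$ whenever two vectors $\omega$ differ in one coordinate. By Assouad's lemma [14, Theorem 2.12], every estimator of $\omega$ then has expected Hamming loss at least $m/4$ for some $\omega$. The risk is consequently at least $K^{-1}m\varepsilon^2h^{2\beta+1}$, which is of order $h^{2\beta}$, as required.

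So let $B$ and $\tilde B=B+g$ be two such neighbours. Both $g$ and $\mathcal G(x)=\int_0^xg$ vanish outside one interval $I$ of length $h$, and

$$|g|\le K\varepsilon h^\beta,\qquad|\mathcal G|\le K\varepsilon h^{\beta+1}.$$

*Step 2: independent records.* Take a Poisson process of *candidates* with parameter $2\lambda$. Independently, give the candidate at $t$ the mark 1 with probability $p_1(A_t)=B(A_t)/2$, and the mark 0 with probability $p_0(A_t)=1-p_1(A_t)$. The candidates with mark 1 have the law of $M$.

The catastrophes cut the axis into independent cycles. Call a cycle *empty* if it has no mark 1. In a nonempty cycle, let

- $Y$ be the time from its start to its first mark 1;
- $s_1<\dots<s_\ell$ be the distances from this point to the later candidates of the cycle, and $\xi_1,\dots,\xi_\ell$ their marks, with $s_0=0$ and $\xi_0=1$;
- $U$ be the time from the last candidate to the end of the cycle.

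With $\Lambda(y)=\lambda\int_0^yB$, these variables have the joint density

$$2\lambda e^{-\nu y-\Lambda(y)}\,(2\lambda)^\ell e^{-(2\lambda+\nu)s_\ell}\,\nu e^{-(2\lambda+\nu)u}\prod_{i=0}^\ell p_{\xi_i}(y+s_i).\tag{14}$$

So $U$ is exponential with parameter $2\lambda+\nu$ and independent of the rest. The vector $(\ell,s)$ is independent of $Y$, and $\ell$ is geometric.

The *record* of an empty cycle is its length. The record of a nonempty cycle is $(Z,\ell,s,\xi)$, where $Z=Y+U^-$ and $U^-$ is the variable $U$ of the preceding nonempty cycle. Note that $Y$ itself is not recorded.

Let the *initial piece* consist of the marked candidates from time 0 to the last candidate of the first nonempty cycle which starts after 0. The records of the subsequent cycles are independent, identically distributed, and independent of the initial piece.

From the last candidate of a nonempty cycle to the next mark 1, the distance is $Z$ plus the lengths of the empty cycles in between. So the initial piece and $\lceil2\nu T\rceil$ records determine $M$ on $[0,T]$, unless $[0,T]$ contains more than $2\nu T$ catastrophes. The probability of this exception tends to 0.

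Use the same catastrophes, candidates and uniform marking variables for $B$ and $\tilde B$. The expected number of candidates from 0 to the end of that first nonempty cycle is bounded. Hence the two initial pieces differ with probability $O(h^\beta)$.

It is therefore enough to prove that the $\chi^2$-divergence for one record satisfies

$$\chi^2\le K\varepsilon^2h^{2\beta+3}.\tag{15}$$

Indeed, the divergence for $\lceil2\nu T\rceil$ records is then at most $e^{K\varepsilon^2}-1$, and we may take $\varepsilon$ small.

*Step 3: proof of (15).* Expectations below are taken under $B$ and restricted to the type of cycle in question.

An empty cycle has length $y$ with density $\nu e^{-\nu y-\Lambda(y)}$. The likelihood ratio is $e^{-\lambda\mathcal G(y)}$, which contributes at most $K\varepsilon^2h^{2\beta+3}$.

For a nonempty cycle, (14) shows that the likelihood ratio is $\mathsf E[\mathcal L\mid\text{record}]$, where

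$$\mathcal L=e^{-\lambda\mathcal G(Y)}\prod_{i=0}^\ell(1+g_i(Y)),\qquad g_i(y)=\pm\frac{g(y+s_i)}{2p_{\xi_i}(y+s_i)}.$$

On $I$, both $p_0$ and $p_1$ are bounded away from 0. Let $N_I$ be the number of $i$ with $Y+s_i\in I$. It is dominated by a Poisson r.v. with mean $2\lambda h$. Write $\mathcal L=1+\sum_ig_i(Y)+\mathcal R$. Then

$$|\mathcal R|\le K2^{N_I}\big(\varepsilon h^{\beta+1}1_{\{N_I\ge1\}}+\varepsilon^2h^{2\beta}1_{\{N_I\ge2\}}\big).$$

So $\mathsf E\mathcal R^2\le K\varepsilon^2(h^{2\beta+3}+h^{4\beta+2})\le K\varepsilon^2h^{2\beta+3}$. By Jensen's inequality, the same bound holds for the conditional expectation of $\mathcal R$.

It remains to treat the linear term. Given the record, $Y$ has a density $\pi$ on $(0,Z)$ proportional to

$$e^{2\lambda y-\Lambda(y)}\prod_{i=0}^\ell p_{\xi_i}(y+s_i).$$

Put $v(y)=(\ell+1)(1+1/y)$. Since $B'(x)/B(x)\le K(1+1/x)$ and $p_0\ge1/2$, we have $|\pi'|\le Kv\pi$. Applying this on the interval of length $1/(2v(Z))$ which ends at $Z$, and using $\int\pi=1$, we get $\pi(Z-)\le Kv(Z)$.

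Now integrate $\int g_i\pi$ by parts, using the primitive $\mathcal G(y+s_i)$ of $g(y+s_i)$. There is no boundary term at 0, because $\mathcal G(0)=0$ when $i=0$, and $\pi$ contains the factor $B(y)$ when $i\ge1$. We obtain

$$\big|\mathsf E[g_i(Y)\mid\text{record}]\big|\le K\varepsilon h^{\beta+1}\Big(v(Z)1_I(Z+s_i)+\mathsf E\big[v(Y)1_I(Y+s_i)\mid\text{record}\big]\Big).$$

The densities of $Y$ and $Z$ are at most $K\min(y^2,1)$, and $(\ell,s)$ is independent of $(Y,Z)$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathsf E\Big(\sum_i\mathsf E[g_i(Y)\mid\text{record}]\Big)^2\le K\varepsilon^2h^{2\beta+2}\cdot h\,\mathsf E(\ell+1)^4\le K\varepsilon^2h^{2\beta+3}.$$

This proves (15) and the theorem. ∎

**6º. Model Analysis: Busy Period.** We return to the general model of section 2º, started empty at time 0. Without catastrophes, its idle state probability is

$$p_0(t)=\exp\Big\{-\lambda\int_0^t[1-Q(B(x))]\,dx\Big\}.$$

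With catastrophes, conditioning on the last one, as in [1, (27)], gives

$$P_0(t)=\mathsf E\,p_0(\min(t,A)),$$

where $A$ is exponential with parameter $\nu$.

**Theorem 5.** The formula

$$1-B^*(t)=e^{-\nu t}\,[1-Q(B(t))]\,\frac{p_0(t)}{P_0(t)}$$

defines a DF with finite mean. The model M|G|∞ *without* catastrophes, with arrival rate $\lambda$ and service time DF $B^*$, has the same joint law of busy and idle periods as the model BM|G|∞ with catastrophes.

***Proof.*** We use the classical correspondence between log-convex functions and idle state probabilities of M|G|∞, see [15]. For every $y$, the function $t\mapsto p_0(\min(t,y))$ is nonincreasing and log-convex. By Hölder's inequality, so is the mixture $P_0$.

The right derivative of $P_0$ is $e^{-\nu t}p_0'(t+)$, so $1-B^*=-(\log P_0)'/\lambda$. This function is nonincreasing and right-continuous, and equals 1 at 0. Its integral is $-\lambda^{-1}\log P_0(\infty)<\infty$.

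Thus $P_0(t)=\exp\{-\lambda\int_0^t(1-B^*)\}$, and the two models have the same idle state probability. In both, the idle periods are exponential with parameter $\lambda$, and all periods are independent. The Laplace–Stieltjes transform $\hat\pi$ of the busy period satisfies the renewal relation [1, (30)]

$$\int_0^\infty e^{-st}P_0(t)\,dt=\frac1{s+\lambda-\lambda\hat\pi(s)}.$$

So it is the same in both models. ∎

**Remark 2.** The busy periods and the served customers thus exchange their roles. Without catastrophes, the busy periods of M|G|∞ determine $B$ [6], and the departures do not. With catastrophes, the departures determine the whole model, while the busy periods cannot even show that catastrophes occur.

Several extensions are left open: models with several unobserved types of customers, dependent service times within a batch, non-homogeneous arrivals and catastrophes, and the rate of estimation for batch arrivals or unbounded service times.
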